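\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,cite,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}

\title{Almost All Optimal Prefix Codes with Coprime Lengths Are Self-Synchronizing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is proven that among the optimal binary prefix codes with any given codeword lengths whose greatest common divisor is one, the fraction that are self-synchronizing is at least $1/2$, and tends to $1$ as the number of codewords grows, uniformly over all finite sources. The canonical code with these lengths is always self-synchronizing, as are at least half of the edge labelings of any Huffman tree with these lengths.
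\end{abstract}

\section{Introduction}

A finite source usually has many optimal prefix codes, and this paper asks how many of them can recover by themselves from a channel error. Call a list of integers \textit{coprime} if its greatest common divisor is $1$. The main result says that, for all but a vanishing fraction of codes, a common divisor of the codeword lengths is the only obstacle to recovery.

\begin{theorem}\label{thm:main}
Let $l_1,\dots,l_n$ be the codeword lengths of a complete binary prefix code, such as an optimal code for a finite source, and let $L$ be the largest of them. If the lengths are not coprime, then no prefix code with these lengths is self-synchronizing. If they are coprime, then the fraction of prefix codes with these lengths that are not self-synchronizing is at most
\[
\min\left\{\tfrac12,\ 2L\cdot 2^{-\sqrt{L}/6}\right\}.
\]
\end{theorem}

Since $L\ge\log_2 n$, the bound tends to zero as $n\to\infty$, whatever the source. The rest of this section reviews earlier work and states two companion theorems. Terminology follows, and then the proofs.

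Huffman's algorithm~\cite{Huffman} minimizes average codeword length, but it leaves many choices open. The two edges below any node of the tree may be labeled in either order. More generally, every prefix code with the same lengths as a Huffman code is optimal. Congero and Zeger~\cite{CZ} characterized the whole class of optimal codes by completeness and a property they called strong monotonicity. As a reason to care which optimal code is used, they pointed to resynchronization after channel errors. Their criterion depends only on the codeword lengths, whereas synchronization depends on the codewords themselves. Theorem~\ref{thm:main} shows that, for typical optimal codes, it too is decided by the lengths.

A single corrupted bit can make a decoder misplace all later codeword boundaries. A code is self-synchronizing if some string brings the decoder to a boundary no matter what came before. For a memoryless source, the decoder of such a code recovers with probability one~\cite{CGV}. In 1959, Gilbert and Moore~\cite{GM} exhibited complete codes with coprime lengths that are not self-synchronizing. Much later work has gone into designing optimal codes that are (e.g.,~\cite{EP,FR}), and into finding short synchronizing strings (e.g.,~\cite{RS}).

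Two kinds of general results are known. The first kind asserts existence. Sch\"utzenberger~\cite{Sch} proved in 1967 that the lengths of a complete prefix code, if coprime, are the lengths of at least one self-synchronizing code. Perrin and Sch\"utzenberger~\cite{PS} proved in 1992 that one can keep the tree and only relabel its edges. This is a special case of the road coloring theorem, later proven by Trahtman~\cite{Trahtman}.

The second kind averages over all trees. Freiling, Jungreis, Th\'eberge, and Zeger~\cite{FJTZ} proved in 2003 that almost all complete binary prefix codes with $n$ codewords are self-synchronizing, and Berlinkov~\cite{Berlinkov} proved the analogous statement for random automata. Such an average gives no information about a particular source, whose optimal codes can form an exponentially small part of all complete codes.

Theorem~\ref{thm:main} holds separately for every list of lengths. It implies the finite binary case of Sch\"utzenberger's theorem. It also implies the theorem of~\cite{FJTZ}, since almost all complete codes have coprime lengths.

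One can also fix the tree, and toss a fair coin for each left--right choice in Huffman's algorithm. Define the \textit{irregularity} of a tree to be the least number of edges that must be deleted so that no two leaves of different depths remain connected.

\begin{theorem}\label{thm:tree}
Suppose the tree of a complete binary prefix code has coprime leaf depths, height $L$, and irregularity $\kappa$. Then the fraction of its edge labelings that are not self-synchronizing is at most
\[
\min\left\{\tfrac12,\ L\cdot 2^{-\kappa^{1/3}/14}\right\}.
\]
\end{theorem}

Gusev and Szyku{\l}a~\cite{GS} conjectured that at least half of the colorings of any strongly connected aperiodic digraph of out-degree two are synchronizing, apart from one digraph on six vertices. Theorem~\ref{thm:tree} proves this for the digraphs obtained from code trees by identifying the leaves with the root.

Formats such as DEFLATE do not choose codewords at random. They transmit the lengths and use the canonical code~\cite{SK}, in which shorter codewords lexicographically precede longer ones. This choice is never one of the exceptions.

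\begin{theorem}\label{thm:canonical}
A complete binary prefix code whose longest codewords are consecutive binary numbers is self-synchronizing if and only if its lengths are coprime. In particular, this holds for every canonical Huffman code.
\end{theorem}

Figure~\ref{fig:summary} compares these results with the earlier existence theorems. We have not optimized the constants, and the bounds improve on $1/2$ only for large $L$ or $\kappa$. Example~\ref{ex:bad} shows that the bound in Theorem~\ref{thm:main} cannot decay faster than exponentially in $L$, and that the number of leaves cannot replace $\kappa$ in Theorem~\ref{thm:tree}. The results concern whether a decoder recovers, and do not address how quickly.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[box/.style={draw,thick,align=center,font=\small,text width=3.5cm,minimum height=1.5cm}]
\node[box] (c) at (0,0) {lengths are coprime};
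\node[box] (a) at (-5.6,0) {some code synchronizes};
\node[box] (b) at (5.6,0) {some labeling of each tree synchronizes};
\node[box] (d) at (-5.6,-2.7) {the canonical code synchronizes};
\node[box] (e) at (0,-2.7) {almost all codes synchronize};
\node[box] (f) at (5.6,-2.7) {at least half of the labelings of each tree synchronize};
\draw[<->,very thick] (c) -- node[above]{\cite{Sch}} (a);
\draw[<->,very thick] (c) -- node[above]{\cite{PS}} (b);
\draw[<->,very thick,red] (c) -- (d);
\draw[<->,very thick,red] (c) -- (e);
\draw[<->,very thick,red] (c) -- (f);
\end{tikzpicture}
\caption{Complete prefix codes with given lengths. The equivalences in red are proven here.}
\label{fig:summary}
\end{figure}

The proof combines two arguments. The first characterizes self-synchronization by a system of equations attached to a root of the length polynomial, and shows that a random labeling of an irregular tree rarely solves the system. It starts from a weight argument of Friedman~\cite{Friedman}. The second handles trees with large balanced subtrees by comparing terms of high degree in a factorization due to Reutenauer~\cite{Reutenauer}. That method comes from~\cite{PS}, and part~(1) of Lemma~\ref{lem:longest} should be regarded as a form of the argument there. Theorem~\ref{thm:canonical} and the bound $1/2$ are short deductions from part~(1). The vanishing bounds need the new Lemmas~\ref{lem:char}, \ref{lem:switch}, and~\ref{lem:longest}(2).

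\section{Definitions}

A \textit{word} is a finite binary string, $|w|$ is the length of $w$, and $\lambda$ is the empty word. We write $A=\{0,1\}$, and $UV$ for the set of concatenations $uv$ with $u\in U$ and $v\in V$.

A \textit{prefix code} is a finite set $C$ of at least two words, none a prefix of another. All codes with given lengths can be assigned to source symbols in the same number of ways, so treating codes as sets does not affect any fraction considered here. The \textit{nodes} of the code tree are the prefixes of codewords. Its root is $\lambda$, its \textit{leaves} are the codewords, and the \textit{depth} of a node $v$ is $|v|$. The nodes of a given depth form a \textit{row}. The set of non-leaf, or \textit{internal}, nodes is denoted $Q$. A code is \textit{complete} if each internal node has two children, or equivalently if $\sum_{w\in C}2^{-|w|}=1$. Throughout, $L$ is the largest codeword length.

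A \textit{subtree} consists of a node and all of its descendants. It is \textit{balanced} if its leaves have equal depths. The \textit{distance} between two nodes is the number of edges on the path joining them.

A \textit{random labeling} of an unlabeled tree uses an independent fair coin at each internal node to decide which edge below it is labeled $0$ and which $1$. All codes obtainable from the tree are then equally likely. Hence a uniformly random code with given lengths, conditioned on its unlabeled tree, is a random labeling of that tree.

The \textit{decoder} of a complete code has state set $Q$. On reading a bit in state $q$, it moves to the corresponding child of $q$, and returns at once to $\lambda$ if that child is a leaf. We write $q\cdot w$ for the state reached from $q$ on reading $w$. A word $w$ is \textit{synchronizing} if $q\cdot w=\lambda$ for all $q\in Q$, that is, if $yw$ is a concatenation of codewords for every word $y$. A code with such a word is \textit{self-synchronizing}.

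A \textit{source} is a finite list of positive probabilities $p_i$ with sum $1$. A prefix code with lengths $l_i$ is \textit{optimal} for it if it minimizes $\sum_i p_il_i$. The \textit{Kraft sum} of a set of symbols is the sum of their values $2^{-l_i}$. A code is \textit{strongly monotone} if, whenever the Kraft sums of two sets of symbols are distinct powers of two, the set with the larger Kraft sum is at least as probable as the other.

\begin{lemma}[Congero and Zeger~\cite{CZ}]\label{lem:CZ}
The optimal prefix codes for a source are exactly those that are complete and strongly monotone.
\end{lemma}

We also regard words as monomials in noncommuting variables $x_0,x_1$, with $\lambda$ as the monomial $1$, and identify a finite set of words with its sum. Thus $A=x_0+x_1$. The coefficient of a word $w$ in a polynomial $G$ is written $G(w)$. A product of nonzero polynomials is nonzero, and is homogeneous only if each factor is.

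\begin{lemma}[{Reutenauer~\cite{Reutenauer}; see also~\cite[Chapter 14]{BPR}}]\label{lem:Reutenauer}
If a complete prefix code $C$ is not self-synchronizing, then there are polynomials $H$ and $Y$ with integer coefficients, and an integer $d\ge2$, such that
\[
C-1=HG,\qquad\text{where}\quad G=d(A-1)+(A-1)Y(A-1).
\]
\end{lemma}

This is the prefix case of the factorization theorem for finite maximal codes. The integer $d$ is known as the degree of the code.

\section{Characterization of self-synchronizing codes}

This section expresses failure to synchronize as a system of equations, and bounds the probability that a random labeling solves it. We begin with a classical type of code, going back to~\cite{GM}, which shows what has to be ruled out.

\begin{example}[coprime lengths do not imply self-synchronization]\label{ex:bad}
Fix a word $y$ containing both bits, and an integer $m>|y|$. Occurrences of $y$ in a string cannot start at adjacent positions. Define a complete prefix code by letting the first codeword of an infinite string have length $m-1$ if the string begins with $y$, length $m+1$ if it begins with $0y$ or $1y$, and length $m$ otherwise.

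In any string, the map from a boundary position to the next boundary is a product of disjoint transpositions followed by a shift by $m$, so it is injective. Decoders started one bit apart therefore never reach a common boundary, and the code is not self-synchronizing.

If $|y|=m-1$, then a code with these lengths is determined by its one leaf of depth $m-1$ and its two internal nodes of depth $m$. So the fraction in Theorem~\ref{thm:main} is at least $8^{-L}$. If $y=01$, then all subtrees rooted at depth $3$ are balanced. So the fraction in Theorem~\ref{thm:tree} is at least $2^{-7}$, however large $m$ is.
\end{example}

\begin{definition}
For a node $v$ of a complete code tree, let
\[
F_v(z)=\sum_{x}(z/2)^{|x|-|v|},
\]
where $x$ ranges over the leaves of the subtree at $v$. A \textit{characteristic root} is a complex number $\beta\ne1$ with $F_\lambda(\beta)=1$. An internal node with children $v'$ and $v''$ is \textit{$\beta$-sensitive} if $F_{v'}(\beta)\ne F_{v''}(\beta)$. For a word $w$, let
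\[
S_\beta(w)=\sum_{q\in Q}2^{-|q|}F_{q\cdot w}(\beta).
\]
\end{definition}

There are at most $L-1$ characteristic roots. The roots and the sensitive nodes depend only on the unlabeled tree, while $S_\beta$ depends on the labeling. We have $F_v=1$ at each leaf, and at each internal node
\begin{equation}\label{eq:rec}
F_v(z)=\frac z2\big(F_{v'}(z)+F_{v''}(z)\big).
\end{equation}

\begin{lemma}\label{lem:char}
A complete prefix code fails to be self-synchronizing if and only if there is a characteristic root $\beta$ such that $S_\beta(w)=0$ for all words $w$.
\end{lemma}

\begin{proof}
Give each state the weight $\pi(q)=2^{-|q|}$. If $w$ is synchronizing, then $S_\beta(w)=\pi(Q)>0$ for every characteristic root $\beta$.

Now suppose the code is not self-synchronizing. Call a set of states \textit{collapsible} if some word sends all of its members to $\lambda$. Let $K$ be a collapsible set of largest weight, so that $\emptyset\ne K\ne Q$. Each set $K_w=\{q:q\cdot w\in K\}$ is collapsible. For every state $p$, the sum of $\pi(q)$ over the pairs $(q,c)\in Q\times A$ with $q\cdot c=p$ equals $2\pi(p)$; for $p=\lambda$ this is completeness. Hence
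\[
\pi(K_{0w})+\pi(K_{1w})=2\pi(K_w).
\]
By maximality and induction, $\pi(K_w)=\pi(K)$ for all $w$. This step is Friedman's~\cite{Friedman}.

Let $\psi$ be the indicator function of $K$ minus the constant $\pi(K)/\pi(Q)$, and let $J$ be the complex span of the functions $q\mapsto\psi(q\cdot w)$. Then
\begin{equation}\label{eq:mean}
\sum_{q\in Q}\pi(q)f(q\cdot w)=0\qquad\text{for all $f\in J$ and all words $w$.}
\end{equation}
The operator $(Mf)(q)=\frac12\big(f(q\cdot0)+f(q\cdot1)\big)$ maps $J$ into itself. Every word is uniquely a concatenation of codewords followed by an internal node, so
\[
\sum_{t\ge0}(M^t\psi)(\lambda)\,z^t=\frac{\sum_{q\in Q}\pi(q)\psi(q)z^{|q|}}{1-F_\lambda(z)}.
\]
The numerator has constant term $\psi(\lambda)\ne0$ and degree less than $L$, while the denominator has degree $L$. So the series is not a polynomial, and $M$ is not nilpotent on $J$.

Thus $M$ has an eigenvector $\varphi\in J$ with a nonzero eigenvalue $1/\beta$. Working upward from the leaves with \eqref{eq:rec} gives $\varphi(q)=\varphi(\lambda)F_q(\beta)$ for all $q\in Q$, including $q=\lambda$. Therefore $\varphi(\lambda)\ne0$ and $F_\lambda(\beta)=1$. Also $\beta\ne1$, since otherwise $\varphi$ would be a nonzero constant, contrary to \eqref{eq:mean}. Taking $f=\varphi$ in \eqref{eq:mean} gives $S_\beta(w)=0$ for all $w$.
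\end{proof}

The next lemma supplies sensitive nodes.

\begin{lemma}\label{lem:sensitive}
Suppose the leaf depths are coprime and $\beta$ is a characteristic root. Then the path between any two leaves of different depths contains an edge whose upper end is $\beta$-sensitive.
\end{lemma}

\begin{proof}
We have $\sum_{x\in C}2^{-|x|}\beta^{|x|}=1$. If $|\beta|\le1$, this forces $\beta^{|x|}=1$ for every codeword $x$, and so $\beta=1$ by coprimality. Hence $|\beta|>1$, and the quantity $\beta^{|v|}F_v(\beta)$ has different values at leaves of different depths. By \eqref{eq:rec}, it has the same value at both ends of any edge whose upper end is not sensitive.
\end{proof}

The following lemma is the central estimate. The coin at a sensitive node affects $S_\beta$ in a direction that depends on the last bits of the node's address. These bits are random, so different nodes tend to give linearly independent directions.

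\begin{lemma}\label{lem:switch}
Fix a complete code tree, a characteristic root $\beta$, and positive integers $j$ and $m\le2^{j-1}$. Suppose $v_1,\dots,v_m$ are $\beta$-sensitive nodes of depth at least $2j$, at pairwise distances greater than $2j$. Then, under a random labeling, the probability that $S_\beta(w)=0$ for all $w$ is at most $(3/4)^m$.
\end{lemma}

\begin{proof}
Name the children of $v_i$ as $v_i'$ and $v_i''$. Let $\epsilon_i=1$ if the edge to $v_i'$ is labeled $0$, and $\epsilon_i=-1$ otherwise. Let $u_i\in A^j$ be the word on the last $j$ edges of the path from the root to $v_i$. The pair $(u_i,\epsilon_i)$ records the coins at $v_i$ and at its $j$ nearest proper ancestors. These sets of nodes are disjoint for different $i$. Condition on all other coins. The variables $u_i$ and $\epsilon_i$ remain independent and uniform.

For $|y|\le j$, define
\[
D_i(y)=\tfrac12\big(F_{v_i'\cdot y}(\beta)-F_{v_i''\cdot y}(\beta)\big),
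\]
where a child that is a leaf is read as the state $\lambda$. A decoder reading $y$ from $v_i'$ or $v_i''$ uses coins only at proper descendants of $v_i$ within distance $j$, and at nodes of depth less than $j$. By the hypotheses on depth and distance, all of these coins have been fixed. So $D_i$ is a fixed function, and $D_i(\lambda)\ne0$ since $v_i$ is sensitive.

Let $\mathbf S$ be the vector of values $S_\beta(w)$ with $1\le|w|\le j+1$. Suppose a decoder starts at $q$, reads such a word $w=ycy'$ with $c\in A$, and is at $v_i$ when it reads $c$. Since $|y|\le j<|v_i|$, it has not passed through the root. So $y$ is a suffix of $u_i$, and $q$ is the ancestor of $v_i$ at distance $|y|$. After reading $c$ it uses only fixed coins. Its contribution to $S_\beta(w)$ is therefore
\[
2^{|y|-|v_i|}\,\epsilon_i(-1)^cD_i(y')
\]
plus a term that does not depend on $\epsilon_1,\dots,\epsilon_m$. Let $\sigma_u(y)=2^{|y|}$ if $y$ is a suffix of $u$, possibly empty, and let $\sigma_u(y)=0$ otherwise. Summing over $q$ gives
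\begin{equation}\label{eq:affine}
\mathbf S=\mathbf S_0+\sum_{i=1}^m\epsilon_i2^{-|v_i|}\,\mathbf a_{i,u_i},
\qquad
\mathbf a_{i,u}(w)=\sum_{w=ycy'}\sigma_u(y)(-1)^cD_i(y'),
\end{equation}
where $\mathbf S_0$ may depend on $u_1,\dots,u_m$ but not on the signs.

For each $i$, the $2^j$ vectors $\mathbf a_{i,u}$ are linearly independent. To see this, take coefficients $\alpha_u$, not all zero, and let $\sigma=\sum_u\alpha_u\sigma_u$. Then $\sigma\ne0$, because $\sigma(u)=2^j\alpha_u$. If $y$ is a shortest word with $\sigma(y)\ne0$, then $|y|\le j$ and
\[
\sum_u\alpha_u\,\mathbf a_{i,u}(y0)=\sigma(y)D_i(\lambda)\ne0.
\]

Reveal $u_1,\dots,u_m$ in order. Before step $i$, the span of the vectors already revealed has dimension less than $2^{j-1}$, so it contains fewer than half of the vectors $\mathbf a_{i,u}$. Each step thus raises the dimension with conditional probability at least $1/2$. If $R$ is the final dimension, then $E[2^{-R}]\le(3/4)^m$.

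Finally, given $u_1,\dots,u_m$, select $R$ linearly independent vectors among the $\mathbf a_{i,u_i}$ and fix the signs of the others, as in~\cite{Odlyzko}. By \eqref{eq:affine}, at most one choice of the remaining $R$ signs gives $\mathbf S=0$. So the probability that $\mathbf S=0$ is at most $E[2^{-R}]$.
\end{proof}

\section{Structure of the longest codewords}

A tree with large balanced subtrees may have few sensitive nodes. This section gives a second obstruction to failure, which involves only the longest codewords.

Consider a complete code with coprime lengths and $L\ge2$, so that at least two lengths occur. Let $C_L$ be the set of codewords of length $L$. We use three parameters of the unlabeled tree:
\begin{itemize}
\item $g$ is the difference between the two largest distinct codeword lengths;
\item $s$ is the largest integer such that $C_L=TA^s$ for some set $T$;
\item $\rho$ is the largest height of a balanced subtree.
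\end{itemize}
They satisfy $1\le g\le s\le\rho$.

\begin{lemma}\label{lem:longest}
If such a code is not self-synchronizing, then there are an integer $k\ge1$ and sets of words $U$ and $V\subseteq A^k$ such that
\begin{enumerate}
\item[(1)] $C_L=UAVA^s$ and $k\ge\rho-s$;
\item[(2)] $2|U|\ge2^{(g+1)/(k+1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $C-1=HG$ as in Lemma~\ref{lem:Reutenauer}. Let $h=\deg H$ and $r=\deg G$, so that $h+r=L$.

\medskip\noindent\textit{Part (1).}
We first show that $r>\rho$. Otherwise, some word $w$ satisfies $wA^r\subseteq C$. Then $H(wy)=0$ for every nonempty $y$. Indeed, if $y$ were a longest counterexample and $v$ a word of length $r$ with $G(v)\ne0$, then $wyv$ would have a nonzero coefficient in $HG$, although it properly extends a codeword. Hence, for $1\le|y|\le r$,
\[
C(wy)=H(w)G(y)+\sum_{w=w'w'',\ w''\ne\lambda}H(w')G(w''y).
\]
For $|y|=r$ this reads $1=H(w)G(y)$, and for $|y|<r$ the left side is $0$. By downward induction, $G(y)$ depends only on $|y|$. That is, $G=\gamma(A)$ for a polynomial $\gamma$ in one variable.

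Setting $x_0=z$ and $x_1=0$ shows that $\gamma(z)/(z-1)$ is a polynomial with value $d\ge2$ at $z=1$. Its value at $z=0$ is $\pm1$, because $H(\lambda)G(\lambda)=-1$. So it is not constant, and $\gamma$ has a root $\zeta\ne1$. Take an infinite string that begins with a codeword of length $l$, and let $y_i$ be its prefix of length $i$. Comparing the coefficients of the words $y_i$ in $C-1=H\gamma(A)$ gives
\[
z^l-1=\gamma(z)\sum_{i\ge0}H(y_i)z^i.
\]
Thus $\zeta^l=1$ for every codeword length $l$, which contradicts coprimality. This proves $r>\rho$.

The top-degree part of $G$ has $A$ as a left factor, and $C_L$ is the product of the top-degree parts of $H$ and $G$. Hence $C_L=UAV'$, where $U$ is the set of words of length $h$ occurring in $H$, and the top-degree part of $G$ is a constant multiple of $AV'$ for a set $V'\subseteq A^{r-1}$. Put $k=r-1-s$, so that $k\ge\rho-s\ge0$. By the definition of $s$, we have $V'=VA^s$ with $V\subseteq A^k$. By the maximality of $s$, we have $k\ge1$ and $V\ne A^k$.

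\medskip\noindent\textit{Part (2).}
We may assume $g>k$. We will use the fact that $HG$ has no terms of degree strictly between $L-g$ and $L$.

The first step is to show that
\begin{equation}\label{eq:low}
H(y)\ne0\quad\text{for some word $y$ with}\quad h-g<|y|\le h-g+k.
\end{equation}
Let $H^+$ consist of the terms of $H$ of degree above $h-g$, and $G^+$ of the terms of $G$ of degree above $r-g$. Then $H^+G^+$ agrees with $HG$ in degrees above $L-g$. Fix $u\in U$. For $r-g<|y|<r$, the coefficient of $uy$ in $HG$ is zero, so
\[
H(u)G(y)=-\sum_{u=u'u'',\ u''\ne\lambda}H(u')G(u''y).
\]
By downward induction from $|y|=r$, the coefficient $G^+(y)$ does not depend on the last $\min\{s,|y|\}$ bits of $y$.

Change variables to $A=x_0+x_1$ and $B=x_0-x_1$. By what was just shown, every monomial of $G^+$ that contains $B$ ends in $A^s$. Any monomial that contains $B$ and ends in $A^s$ has degree at least $s+1=r-k>r-g$. Let $H^*$ and $G^*$ be the parts of $H^+$ and $G^+$, respectively, having the largest number of factors $B$. For $G^*$ this number $e$ is positive, since $V\ne A^k$. So $G^*$ is obtained from $G$ by keeping exactly those monomials that have $e$ factors $B$ and end in $A^s$. This operation commutes with left multiplication by $A$. Hence $G^*$, like $G$, has $A-1$ as a left factor, and so is not homogeneous.

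The product $H^*G^*$ is the part of $H^+G^+$ with the largest number of factors $B$. If \eqref{eq:low} were false, all of its monomials would have degree greater than $(h-g+k)+(r-k)=L-g$, and therefore degree exactly $L$. Then $G^*$ would be homogeneous. This contradiction proves \eqref{eq:low}.

The second step is to show that a word $y$ with $H(y)\ne0$ and $|y|>h-g$ is a prefix of at least $2^{(h-|y|)/(k+1)}$ words of $U$. This is clear for $|y|=h$, and we use downward induction. Suppose $|y|<h$, fix $v\in V$, and choose $c\in A$ and $x\in A^s$ uniformly at random. The word $ycvx$ has coefficient zero in $HG$, but $H(y)G(cvx)\ne0$. So $ycvx$ has a prefix $y'$, longer than $y$, with $H(y')\ne0$. Take the shortest one.

No possible value of $y'$ is a prefix of another. Each has probability $2^{-f(y')}$, where
\[
f(y')=\max\{1,\ |y'|-|y|-k\}\ge\frac{|y'|-|y|}{k+1}
\]
is the number of random bits in it. By induction, the number of words of $U$ with prefix $y$ is at least
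\[
\sum_{y'}2^{(h-|y'|)/(k+1)}\ \ge\ 2^{(h-|y|)/(k+1)}\sum_{y'}2^{-f(y')}\ =\ 2^{(h-|y|)/(k+1)}.
\]
Applying this to the word in \eqref{eq:low} gives $|U|\ge2^{(g-k)/(k+1)}$, which is (2).
\end{proof}

The factorization in Lemma~\ref{lem:longest} requires several disjoint subtrees to be labeled alike. The next lemma bounds the probability of this.

\begin{lemma}\label{lem:coincide}
For a complete code tree with coprime leaf depths and $L\ge2$, the probability that a random labeling is not self-synchronizing is at most $1/2$. It is also at most $(t+1)2^{-t}$ for every positive integer $t\le\max\{\rho-s,\ (g+1)/2\}$.
\end{lemma}

\begin{proof}
Call a set $V\subseteq A^k$ \textit{reduced} if it is not of the form $WA$, where $W$ may be empty. Under relabelings of the balanced tree of height $k$, the orbit of a reduced set has at least $2^k$ members. This is clear for $k=1$. For $k\ge2$, write $V=0V_0\cup1V_1$, where at least one of $V_0,V_1$ is reduced. By induction, the orbit of $V$ has size at least $(2^{k-1})^2$ if $V_0$ and $V_1$ lie in the same orbit, and at least $2\cdot2^{k-1}$ if they do not.

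Let $N_k$ be the number of nodes of depth $L-s-k$ that have a descendant of depth $L$. Let $E_k$ be the event that $C_L=UAVA^s$ for some $U$ and some $V\subseteq A^k$. On this event, $V$ is reduced by the maximality of $s$, and $N_k=2|U|=2N_{k+1}$. Moreover, from each of the $N_k$ nodes, the set of $k$-bit words leading toward leaves of depth $L$ equals $V$. Under a random labeling these $N_k$ sets are independent, and each is uniform on an orbit. Conditioning on one of them gives
\begin{equation}\label{eq:Ek}
\Pr(E_k)\le2^{-k(N_k-1)}.
\end{equation}

By Lemma~\ref{lem:longest}, failure to synchronize implies $E_k$ for some $k\ge1$. Let $k_1>k_2>\cdots$ be the values of $k\ge1$ with $\Pr(E_k)>0$. Since $N_k$ is non-increasing in $k$ and $N_{k_i}=2N_{k_i+1}$, we have $N_{k_i}\ge2^i$. If there is at most one such value, then \eqref{eq:Ek} gives the bound $1/2$. Otherwise $k_1\ge2$, and the probability of failure is at most
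\[
\frac14+\sum_{i\ge2}2^{-(2^i-1)}<\frac12.
\]

For the second bound, Lemma~\ref{lem:longest} lets us consider only those $k$ for which $k\ge\rho-s$, $N_k\ge2$, and
\[
N_k-1\ge\log_2N_k\ge\frac{g+1}{k+1}.
\]
These satisfy $k(N_k-1)\ge\max\{k,\ \rho-s,\ (g+1)/2\}\ge\max\{k,t\}$. By \eqref{eq:Ek}, the probability of failure is at most $\sum_{k\ge1}2^{-\max\{k,t\}}=(t+1)2^{-t}$.
\end{proof}

\section{Self-synchronization of optimal prefix codes}

Before proving the theorems, we note that strong monotonicity often lets their hypothesis be checked directly from the source.

\begin{lemma}\label{lem:source}
Let $p_1\ge\dots\ge p_n$ be a source. Suppose that, for some $a\le n-2$, we have $p_a>p_{n-1}+p_n$, and $p_i<p_{i+1}+p_{i+2}$ whenever $a\le i\le n-2$. Then every optimal code for the source has coprime lengths.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:CZ}, an optimal code is complete and strongly monotone. After reordering equally probable symbols, we have $l_1\le\dots\le l_{n-1}=l_n$. If $l_a=l_n$, then comparing $\{n-1,n\}$ with $\{a\}$ gives $p_{n-1}+p_n\ge p_a$, which is false. So $l_i<l_{i+1}$ for some $i$ with $a\le i\le n-2$.

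Suppose $l_{i+1}\ge l_i+2$. The numbers $2^{-l_{i+1}},\dots,2^{-l_n}$ are non-increasing powers of two whose sum is a positive multiple of $2^{-l_i}$. So some initial segment of them, with at least two terms, has sum exactly $2^{-l_i-1}$. Strong monotonicity then gives $p_i\ge p_{i+1}+p_{i+2}$, which is false. Hence $l_{i+1}=l_i+1$.
\end{proof}

For example, Zipf's law, with $p_i$ proportional to $1/i$, satisfies the hypothesis with $a=2$ whenever $n\ge5$. By Theorem~\ref{thm:main}, the fraction of all of its optimal codes that are self-synchronizing tends to $1$ as $n\to\infty$.

We now prove the three theorems. If $w$ is synchronizing, then $w$ and $0w$ are both concatenations of codewords, so the lengths are coprime. If $L=1$, then the code is $\{0,1\}$, which is self-synchronizing. In each proof we may therefore assume that the lengths are coprime and $L\ge2$.

\begin{proof}[Proof of Theorem~\ref{thm:canonical}]
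Suppose the code is not self-synchronizing, and write $C_L=UAV'$ with $V'=VA^s$ as in Lemma~\ref{lem:longest}. Choose $u\in U$ and $v\in V'$. Then $C_L$ contains $u0v$, $u1v$, and every word of length $L$ between them. So for each $y\in A^{k+s}$, it contains $u0y$ if $y\ge v$, and $u1y$ if $y\le v$. Hence $V'=A^{k+s}$, which contradicts the maximality of $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
The bound $1/2$ is in Lemma~\ref{lem:coincide}. The other bound exceeds $1$ if $\kappa<24$, so assume $\kappa\ge24$. Let $m=2^{j-1}$ be the largest power of two with $24m^3\le\kappa$.

Fix a characteristic root $\beta$. By Lemma~\ref{lem:sensitive}, deleting both edges below each $\beta$-sensitive node separates all leaves of different depths. So the number of sensitive nodes is at least $\kappa/2\ge3m\cdot4^j$. Fewer than $4^j$ nodes have depth less than $2j$, and fewer than $3\cdot4^j$ nodes lie within distance $2j$ of any given node. We can therefore greedily choose $m$ nodes as required by Lemma~\ref{lem:switch}.

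By Lemmas~\ref{lem:char} and~\ref{lem:switch} and a union bound over $\beta$, the probability of failure is at most $(L-1)(3/4)^m$. The result follows, since $m>(\kappa/192)^{1/3}$ and $192^{-1/3}\log_2(4/3)>1/14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a code uniformly among those with the given lengths. Conditioning on its unlabeled tree and applying Lemma~\ref{lem:coincide} gives the bound $1/2$. The other bound exceeds $1$ if $L<24$, so assume $L\ge24$, and let
\[
t=\left\lfloor\sqrt{L/6}\right\rfloor\ge2.
\]

We first show that
\begin{equation}\label{eq:s}
\Pr(s\ge g+t)\le2^{-t}.
\end{equation}
The lengths determine the numbers of leaves and internal nodes in each row. So the code can be generated from the top down, choosing the internal nodes uniformly within each row. Condition on the set of nodes in row $L-g$. The internal ones form a uniformly random proper subset $T$ of some fixed size $N$, and $C_L=TA^g$.

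Call a subset of size $N$ \textit{special} if it is a union of sets of the form $yA^t$. Then $s\ge g+t$ only if $T$ is special. If any special subset exists, then $N\ge2^t$. From each special subset we obtain at least $N$ different subsets by exchanging one member with a non-member in the row. No subset arises in this way from two different special subsets, because each of those has at least $2^t>2$ members outside the other. So at most a fraction $1/N$ of the subsets are special, which proves \eqref{eq:s}.

Now condition on an unlabeled tree with $s<g+t$. If $\rho-s\ge t$ or $(g+1)/2\ge t$, then Lemma~\ref{lem:coincide} bounds the probability of failure by $(t+1)2^{-t}$.

Otherwise $g\le2t-2$, $s\le3t-3$, and $\rho\le4t-4$. Fix a path from the root to a leaf of depth $L\ge6t^2$. For $1\le i\le t$, let $\Omega_i$ consist of the nodes on this path with depths $6ti-4t,\dots,6ti-1$, together with the subtrees that branch off the path at those nodes. The last of these subtrees is rooted at depth $6ti$. So if all leaves in $\Omega_i$ had the same depth, the first of these subtrees would be balanced with height at least $4t-1>\rho$. Hence $\Omega_i$ contains two leaves of different depths.

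Since $\Omega_i$ is connected, Lemma~\ref{lem:sensitive} shows that it contains a $\beta$-sensitive node for each characteristic root $\beta$. All nodes in these sets have depth at least $2t$, and nodes in different sets are at distance greater than $2t$. Thus Lemma~\ref{lem:switch} applies with $j=m=t$. By Lemma~\ref{lem:char} and a union bound over $\beta$, the probability of failure is at most $(L-1)(3/4)^t$.

Combining the two cases with \eqref{eq:s}, the fraction of codes that are not self-synchronizing is at most
\[
2^{-t}+\max\left\{(t+1)2^{-t},\ (L-1)(3/4)^t\right\}
\ \le\ L(3/4)^t
\ \le\ 2L\cdot2^{-\sqrt L/6},
\]
where the last step uses $t>\sqrt{L/6}-1$ and $6^{-1/2}\log_2(4/3)>1/6$.
\end{proof}

\end{document}
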